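\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ph}{\varphi}
\newcommand{\cyc}{\sum_{\mathrm{cyc}}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\gr}{gr}

\title{Rigidity under Lie-B\"acklund transformations\\ of analytic scalar PDEs with irreducible symbol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an analytic scalar partial differential equation of order $r\geq2$ whose principal symbol is irreducible over $\CC$. This requires at least three independent variables, and is then the generic case. We prove that either the equation is locally linearizable by a contact transformation, or it is rigid in three ways. All its generalized (Lie-B\"acklund) symmetries are contact symmetries. Its general solution cannot be obtained from that of a regular linear system by differential substitutions and integration of ordinary differential equations. Any non-constant Lie-B\"acklund map to another equation with irreducible symbol has order at most $2r$, and this order is the difference of two computable integers attached to the equations.

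For control systems, Pomet showed that a dynamic equivalence in equal dimensions is locally static unless both systems are ruled. The present result is a counterpart for partial differential equations in which the only exceptions are the linearizable equations.
\end{abstract}

\section{Introduction}

This paper is about partial differential equations (PDEs) in one unknown function of $n$ variables. A \emph{contact transformation} replaces the independent variables, the unknown and its first derivatives with functions of these same quantities. A \emph{Lie-B\"acklund transformation} may use derivatives of any finite order, and only has to send solutions to solutions. It need not be invertible, and its infinitesimal form is called a generalized, or higher, symmetry \cite{AI,Olver}. The question, which goes back to Lie and B\"acklund, is which equations gain something from this larger class of transformations.

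For underdetermined ordinary differential equations (ODEs), the corresponding notions are static and dynamic equivalence of control systems. With one control, dynamic linearization is no more powerful than static linearization \cite{Cartan,CLM}. With several controls, a flat system has to be ruled \cite{Rouchon,Sluis}, and Pomet \cite{Pomet} proved that dynamic equivalent systems of the same dimension are, locally, static equivalent or both ruled; see \cite{CHS} for later work. His argument looks at the highest derivatives only. It leaves aside the ruled systems, where the obstacle is the lack of an a priori bound on the order of the transformation \cite{AP}. For PDEs, a condition of this type would leave aside every quasilinear equation.

PDEs in two variables have many transformations of higher order: those of Laplace, Cole-Hopf and Miura, the formulas of Liouville and Weierstrass, the higher symmetries of soliton equations. Experience suggests that truly multidimensional nonlinear equations behave differently. The evidence we know of is of three kinds. Generalized symmetries have been classified for particular equations, such as those of Einstein \cite{AT} and Yang-Mills \cite{Pohj}. There are general rigidity theorems for transformations of a fixed finite prolongation \cite{AKO}, and for finite-dimensional coverings \cite{Marvan}. Finally, there are perturbative arguments for translation invariant equations \cite{ZS,Wang}, which are close in spirit to the Coleman-Mandula theorem \cite{CM}. We know of no earlier result that covers an open class of nonlinear equations in three or more variables together with non-invertible or infinitesimal transformations of arbitrary order.

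Our contribution is such a result, for all analytic scalar equations of order $r\geq2$ whose symbol is irreducible over $\CC$. We attach to the equation a number $\nu\in\{-\infty,0,1,\dots,2r\}$, computed by differentiation and linear algebra, which is $-\infty$ exactly when the equation is locally linearizable by a contact transformation. A single symmetry of order at least two forces $\nu=-\infty$, and so does any formula giving the general solution from the solutions of a regular linear system. Between two such equations that are not linearizable, a non-constant Lie-B\"acklund map has order $\nu-\nu'$. The equation may be fully nonlinear and may depend on the independent variables, and the transformations may change these variables.

Several ideas are borrowed. Reading an obstruction on the second fundamental form of the equation comes from \cite{Pomet,Rouchon,Sluis}. Removing quadratic terms by division is the method of normal forms \cite{Shatah}. Testing a symmetry on three-wave and four-wave resonances is due to Zakharov and Schulman \cite{ZS}, and the corresponding calculus of symbols is that of \cite{SW,Wang}. The class that defines $\nu$ is an analogue of the Atiyah class \cite{Atiyah}: it is the obstruction to a local affine connection on the space of solutions.

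\paragraph{Outline.}
Section~\ref{sec-not} fixes notations. Equations, the number $\nu$ and the three kinds of transformations are defined in Section~\ref{sec-def}. The theorem is explained and stated in Section~\ref{sec-res}, and its proof occupies Section~\ref{sec-proofs}.

\section{Notations}\label{sec-not}

All data are analytic, either over $\RR$ or over $\CC$. Repeated indices $i,j$ are summed from $1$ to $n$. ``Generic'' means outside a proper analytic (or algebraic) subset.

\subsection{Jets and contact forms}
The space $J^\ell$ of $\ell$-jets of functions $u(x^1,\dots,x^n)$ has coordinates $x,u_\sigma$, where $\sigma$ is a multi-index and $|\sigma|\leq\ell$. The total derivatives are $D_1,\dots,D_n$. Contact forms are the combinations of the forms $\theta_\sigma=du_\sigma-u_{\sigma i}\,dx^i$, and $\theta=du-u_i\,dx^i$. The $D_i$ act on the exterior algebra of contact forms, with $D_i\theta_\sigma=\theta_{\sigma i}$. On this algebra,
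\begin{equation}\label{eq-d}
d\beta=dx^i\wedge D_i\beta+d_V\beta ,
\end{equation}
where the vertical differential $d_V$ commutes with the $D_i$ and satisfies $d_V^2=0$, $d_Vx=0$ and $d_Vu_\sigma=\theta_\sigma$.

A contact transformation is a local diffeomorphism $(X,U,P)$ of $J^1$ such that $dU-P_j\,dX^j$ is a multiple of $\theta$. It prolongs to all $J^\ell$ where $\det(D_iX^j)\neq0$.

\subsection{Differential operators}
An operator is a finite sum $A=\sum a_\sigma D^\sigma$. If its order is $k$, its symbol is the polynomial $a(\xi)=\sum_{|\sigma|=k}a_\sigma\xi^\sigma$. The order of $0$ is $-\infty$. The letters $\xi,\xi_1,\xi_2,\xi_3,\zeta$ denote vectors of $\CC^n$, and $\zeta\cdot\partial a$ is the derivative of $a$ in the direction $\zeta$.

\section{Equations and transformations}\label{sec-def}

\subsection{Equations}
\begin{definition}
An \emph{equation} of order $r$ is a connected hypersurface $\E=\{F=0\}$ in an open subset of $J^r$ whose \emph{symbol} $p(\xi)=\sum_{|\sigma|=r}F_{u_\sigma}\xi^\sigma$ is nowhere the zero polynomial. It is \emph{irreducible} if $r\geq2$ and $p$ is irreducible in $\CC[\xi]$ at each point. It is \emph{linearizable} if, near each of its points, some contact transformation turns it into a linear equation, not necessarily homogeneous.
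\end{definition}

Irreducibility is an open condition. It never holds for $n\leq2$, and a generic symbol satisfies it for $n\geq3$. For $r=2$ it means that $p$ has rank at least three. We write $N=\{\xi\in\CC^n:p(\xi)=0\}$ for the characteristic cone at a point.

After a linear change of $x$, an equation locally reads $\partial^ru/(\partial x^n)^r=f$. Here $f$ depends on $x$ and on the \emph{parametric} derivatives $u_\sigma$, those with $\sigma_n<r$, of order at most $r$. Then $x$ and the parametric derivatives are coordinates on the prolongations $\E_\ell\subset J^\ell$ and $\E_\infty$. We fix $z\in\E_\infty$ and denote by $\OO$ the ring of germs at $z$ of analytic functions of finitely many coordinates. The linearized operator is
\[
L=D_n^r-\sum f_{u_\sigma}D^\sigma .
\]

\subsection{Variations and the number $\nu$}\label{sec-nu}
For a family of solutions $u(x,t_1,t_2,t_3)$, set $\ph_1=\partial_{t_1}u$, $\ph_{12}=\partial_{t_1}\partial_{t_2}u$, and so on. By the Cauchy-Kovalevskaya theorem, any finitely many parametric derivatives of $u,\ph_1,\ph_{12},\dots$ can be prescribed at a point. We therefore treat them as independent variables, and we identify two expressions that agree on all families. Differentiating the equation gives
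\begin{equation}\label{eq-var}
L\ph_1=0,\qquad L\ph_{12}=V,\qquad V=\sum f_{u_\sigma u_\tau}\,D^\sigma\ph_1\,D^\tau\ph_2 .
\end{equation}
Using another defining function $F$ multiplies $L$ and $V$ by the same nonvanishing factor. Since $L$ is monic in $D_n$, division shows that
\begin{equation}\label{eq-div}
\text{an operator that annihilates $\ph_1$ has the form $CL$.}
\end{equation}

For $m=1,2,3$, let $\B^m$ be the free $\OO$-module on the products $D^{\sigma}\ph_1\cdots D^{\tau}\ph_m$ of parametric derivatives. Such a product has order $|\sigma|+\dots+|\tau|$ and symbol $\xi_1^{\sigma}\cdots\xi_m^{\tau}$. The symbol of an element of $\B^m$, taken on its terms of highest order, belongs to
\[
S_m=\OO[\xi_1,\dots,\xi_m]\big/\bigl(p(\xi_1),\dots,p(\xi_m)\bigr).
\]
An operator of order $k$ and symbol $a$ acts on $\B^m$. It raises the order by at most $k$ and multiplies symbols by $a(\xi_1+\dots+\xi_m)$. In particular, $L$ multiplies them by
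\[
g_m=p(\xi_1+\dots+\xi_m).
\]
We identify $\B^1$ with the contact forms on $\E_\infty$ by $D^\sigma\ph_1\leftrightarrow\theta_\sigma$, and $\B^m$ with its $m$th tensor power.

Call $W\in\B^m$ \emph{minimal} if $W=0$ or if, at generic points, its symbol is not a multiple of $g_m$.

\begin{proposition}\label{prop-min}
Let $\E$ be irreducible and $m=2$ or $3$. Then $\ord LB=\ord B+r$ for all $B\in\B^m$; in particular $L$ is injective on $\B^m$. Each class modulo $L\B^m$ contains a minimal element, and the order of such an element is the least order in its class.
\end{proposition}
\begin{proof}
At each point, $S_m$ specializes to the coordinate ring of $N^m$, which is a domain. In this ring $g_m\neq0$: otherwise the cone $N$ would be stable under addition, and would be a hyperplane. So multiplication by $g_m$ is injective at each point, which gives the first assertion. It also shows that $S_m/(g_m)$ is free in each degree, so that a symbol is a multiple of $g_m$ if and only if it is one at generic points. If the symbol of $W$ is such a multiple, subtracting some $LB$ lowers the order of $W$. If it is not, the first assertion shows that no such subtraction lowers the order.
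\end{proof}

\begin{definition}
Let $\E$ be irreducible, and choose $\Gamma\in\B^2$ such that $W=V-L\Gamma$ is minimal. We set $\nu(\E)=\ord W\in\{-\infty,0,\dots,2r\}$.
\end{definition}

We shall see that $\nu$ depends neither on $z$ nor on the coordinates. Throughout the paper $v$ is the symbol of $W$, and we write (\ref{eq-var}) as
\begin{equation}\label{eq-chi}
L\chi_{12}=W,\qquad\chi_{12}=\ph_{12}-\Gamma .
\end{equation}

\subsection{Lie-B\"acklund maps}\label{sec-maps}
Let $X^1,\dots,X^n,U\in\OO$ satisfy $\det(D_iX^j)(z)\neq0$. The formulas $x'=X$, $u'=U$ send each solution of $\E$ with jets near $z$ to a function $u'(x')$. Its derivatives are the $D'^\sigma U$, where the $D'_j$ are defined by $D_i=(D_iX^j)D'_j$. We write $P_j=D'_jU$. In a family, the derivative with respect to $t_1$ at fixed $x'$ is $\partial_{t_1}-(\partial_{t_1}X^j)D'_j$. Hence the variations of $u'$ have the form
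\begin{equation}\label{eq-A}
\ph_1'=A\ph_1,\qquad \ph'_{12}\in A\ph_{12}+\B^2,
\end{equation}
where the operator $A$ contains parametric derivatives only. In terms of forms, $dU-P_j\,dX^j=A\theta$.

\begin{definition}
The \emph{order} of $(X,U)$ is the order $k$ of $A$. We always assume $A\neq0$, which excludes the constant case, where all solutions have the same image. The pair $(X,U)$ is a \emph{Lie-B\"acklund map} from $\E$ to an equation $\E'$ if it sends solutions of $\E$ to solutions of $\E'$. It is \emph{dominant} if, for each $\ell$, the induced map to $\E'_\ell$ is a submersion at generic points.
\end{definition}

When $X=x$, $k$ is the usual order of $U$. In general one has the following.

\begin{proposition}\label{prop-order}
Let $\E$ be irreducible. If $(X,U)$ has order $k$, then $X,U,P$ depend only on $x$ and on derivatives of order at most $k+1$. If $k=0$, they define a contact transformation near each point where the function $A$ is not zero.
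\end{proposition}
\begin{proof}
Let $\theta'=A\theta$, so that $d\theta'=dX^j\wedge D'_j\theta'$. Let $e=\partial/\partial u_\tau$ with $\tau$ parametric and $|\tau|>k+1$. The forms $\theta'$ and $D'_j\theta'$ vanish on $e$. The Lie derivative of $\theta'$ along $e$ is therefore $(eX^j)D'_jA\theta$. It is also $\sum(ea_\sigma)\theta_\sigma$, which has order at most $k$. At generic points, $p$ divides neither the symbol of $A$ nor a nonzero linear form, so it does not divide their product. Hence $eX=0$, and then $eU=0$ and $eP=0$. If $k=0$, one has $\theta'\wedge(d\theta')^n=A^{n+1}\,\theta\wedge(d\theta)^n$, which gives the last assertion.
\end{proof}

\subsection{Symmetries and linear parameterizations}
\begin{definition}
A (generalized) \emph{symmetry} of $\E$ at $z$ is a function $Q\in\OO$ such that $LQ=0$. Its order is the highest order of a parametric derivative on which it depends.
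\end{definition}

The symmetries of order at most one are the generating functions of the infinitesimal contact transformations that preserve $\E$; see \cite{AI,Olver}.

The next notion plays the role of Monge parameterization, or of linearization by dynamic feedback. Call a homogeneous linear system of PDEs for $w=(w^1,\dots,w^m)$, in the variables $s^1,\dots,s^n$, \emph{regular} if it has a set of parametric derivatives in the following sense. Any finitely many of them can be prescribed at a point, and each derivative of a solution is a finite linear combination of them, with fixed analytic coefficients. Involutive systems are regular, whether they are determined or not, and so is the empty system.

\begin{definition}\label{def-param}
A \emph{linear parameterization} of $\E$ consists of the following local data:
\begin{itemize}
\item a regular linear system for $w(s)$;
\item a system $\partial y/\partial s^i=G_i$ for $y=(y^1,\dots,y^q)$, $q\geq0$, which is completely integrable for each solution $w$;
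\item formulas $x=X$, $u=U$, with $s\mapsto x$ locally invertible, that send the solutions $(w,y)$ to solutions of $\E$ and are dominant in the above sense.
\end{itemize}
The functions $G_i,X,U$ depend on $s$, $y$ and finitely many derivatives of $w$, and need not be linear.
\end{definition}

This covers explicit formulas in terms of arbitrary or harmonic functions, with or without quadratures, and B\"acklund transformations of finite rank to a regular linear system.

\subsection{Examples}\label{sec-ex}

\paragraph{1.}
In two variables, Burgers' equation and the equation $\Delta u=e^u$ have linear parameterizations, given by the Cole-Hopf and Liouville formulas. They also have symmetries of arbitrarily high order, but they are not linearizable. Note that the symbol of the second one is irreducible over $\RR$.

\paragraph{2.}
For a homogeneous linear equation with constant coefficients, every parametric derivative of $u$ is a symmetry, and also defines a Lie-B\"acklund map from the equation to itself. All orders occur.

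\paragraph{3.}
Let $n\geq3$. The polynomial $g_2$ vanishes at $(\xi,\xi)$ for $\xi\in N$. So an element of $\B^2$ is minimal as soon as its symbol does not vanish identically on this diagonal. This test gives the following values.
\begin{itemize}
\item For $\Delta u=h(x,u)$ with $h_{uu}\not\equiv0$, one has $V=h_{uu}\ph_1\ph_2$ and $\nu=0$.
\item For the minimal hypersurface equation $\Delta u=u_iu_ju_{ij}/(1+|\nabla u|^2)$, take $\Gamma=u_iD_i(\ph_1\ph_2)/(1+|\nabla u|^2)$. Then $V-L\Gamma$ has order $2$. Where $\nabla u=0$, its symbol on the diagonal is $-6\,D^2u(\xi,\xi)$. Hence $\nu=2$.
\item For $\log\det D^2u=0$ with $u$ convex, take $\Gamma=\frac12u^{ij}D_i\ph_1D_j\ph_2$, where $(u^{ij})=(D^2u)^{-1}$. Then $V-L\Gamma$ has order $3$. Where $D^2u$ is the identity, its symbol on the diagonal is $D^3u(\xi,\xi,\xi)$. Hence $\nu=3$.
\end{itemize}

\paragraph{4.}
Let $n\geq3$, and let $L_0,L_1$ have constant coefficients and order $r\geq2$. Suppose that their symbols are not proportional and that the first one defines a smooth projective hypersurface. Let $h(0)=h'(0)=0\neq h''(0)$. Near the zero jet, $u'=L_1u$ is a Lie-B\"acklund map of order $r$ between the irreducible equations
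\[
\E:\ L_0u=h(L_1u),\qquad\qquad\E':\ L_0u'=L_1\bigl(h(u')\bigr).
\]
The diagonal test gives $\nu(\E)=2r$ and $\nu(\E')=r$.

\section{Necessary conditions}\label{sec-res}

\subsection{Main idea of the proofs}
Pretend that all coefficients are constant. Two plane waves $e^{\xi_1\cdot x}$ and $e^{\xi_2\cdot x}$, with $\xi_1,\xi_2\in N$, then produce a second variation of amplitude $v/g_2$. The number $\nu$ is finite when this fraction has a pole, on the resonant set $g_2=0$.

A map with symbol $a$ multiplies each wave by $a(\xi)$. On the resonant set, this gives $a(\xi_1+\xi_2)\,v=a(\xi_1)a(\xi_2)\,v'$, and comparing degrees gives $k=\nu-\nu'$. Irreducibility ensures that none of these factors vanishes on a whole component of the resonant set. A linear system produces no pole at all, so it cannot parameterize an equation that has one.

A symmetry gives $\bigl(a(\xi_1)+a(\xi_2)-a(\xi_1+\xi_2)\bigr)v=0$ on the resonant set. This may not be enough to conclude, and we go on to third variations. Their amplitude has to vanish on an irreducible resonant variety, while it has a pole there whose residue is a product of two values of $v$.

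Finally, $\nu$ is computed along all solutions at once. For this reason no further obstruction appears when $\nu=-\infty$: $\Gamma$ is then a flat connection, and integrating it linearizes the equation.

\subsection{The result}

\begin{theorem}\label{th-main}
Let $\E$ be an analytic irreducible equation of order $r$. The number $\nu(\E)$ depends neither on the point nor on the coordinates, and $\E$ is linearizable if and only if $\nu(\E)=-\infty$. Moreover:
\begin{description}
\item[(A)] If $\E$ has, at some point, a symmetry of order at least two, then $\E$ is linearizable.
\item[(B)] If $\E$ has, at some point, a linear parameterization, then $\E$ is linearizable.
\item[(C)] If there is a Lie-B\"acklund map of order $k$ from $\E$ to an irreducible equation $\E'$, then $\E'$ has order $r$. Either both equations are linearizable, or neither is and
\[
k=\nu(\E)-\nu(\E')\leq2r .
\]
In the second case, $k\leq r$ if the singular set of the cone $N$ at the base point has dimension at most $n-3$.
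\item[(D)] An invertible Lie-B\"acklund map between irreducible equations is a contact transformation.
\end{description}
\end{theorem}
\begin{proof}
See Section~\ref{sec-proof}.
\end{proof}

Let us comment on this statement.

\paragraph{1.}
By Example 1, irreducibility cannot be dropped, nor replaced with irreducibility over $\RR$. By Example 2, linear equations are true exceptions. By Example 4, the bound $k\leq r$ is attained. The condition for this bound always holds when $r=2$. Point (D) is much easier than the rest and may be known to specialists.

\paragraph{2.}
The counterpart of Pomet's theorem is a particular case of (C). For $\xi\in N$, the complex line $\lambda\mapsto(u_\sigma+\lambda\xi^\sigma)_{|\sigma|=r}$ is tangent to $\E'$. Suppose that $\E'$ fails to be ruled by these lines already at second order, that is, $\sum_{|\sigma|=|\tau|=r}F'_{u_\sigma u_\tau}\xi^{\sigma+\tau}$ does not vanish identically on $N$. Then $\nu(\E')=2r$ by the diagonal test. Every Lie-B\"acklund map from an irreducible equation to $\E'$ therefore has order zero, and is a contact transformation at generic points. The smaller values of $\nu$ sort out the equations on which this test is silent.

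\paragraph{3.}
The criterion $\nu=-\infty$ decides linearizability without solving any differential equation. The classical criterion \cite{KB} goes through the determining equations of the contact symmetries.

\paragraph{4.}
For second order equations, the theorem and Example 3 give the following.

\begin{corollary}
Let an analytic scalar second order equation have a symbol of rank at least three everywhere, and suppose that it is not linearizable. Then all its symmetries are contact symmetries, it has no linear parameterization, and each non-constant Lie-B\"acklund map from it to itself is a contact transformation at generic points.

For $n\geq3$ this applies to $\Delta u=h(x,u)$ with $h_{uu}\not\equiv0$, to $\det D^2u=1$ for convex $u$, and to the minimal hypersurface equation. In particular, the general minimal hypersurface of $\RR^{n+1}$, $n\geq3$, has no Weierstrass representation in the sense of Definition~\ref{def-param}.
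\end{corollary}

\paragraph{5.}
Nothing is claimed for reducible symbols, or for systems $\E$ with several unknowns, control systems included. The theorem does not rule out nonlocal symmetries, or solution methods such as inverse scattering.

\section{Proofs}\label{sec-proofs}

\subsection{Preliminaries: resonances on an irreducible cone}
In this subsection we work at one point, so $p\in\CC[\xi]$ is an irreducible form of degree $r\geq2$. Its vertex is the linear space $N_0=\{\zeta:\zeta\cdot\partial p=0\}$. One has
\begin{equation}\label{eq-vertex}
\dim N_0\leq n-3,
\end{equation}
because a form in two variables splits into linear factors. If $\zeta\cdot\partial p$ vanishes on $N$, it is zero by degree, so $\zeta\in N_0$. The same holds if $\zeta+N\subset N$, since then $\CC\zeta+N\subset N$.

For $m=2,3$, let $R_m=\CC[\xi_1,\dots,\xi_m]/(p(\xi_1),\dots,p(\xi_m),g_m)$, and let $Z_m\subset N^m$ be the corresponding variety. The ring $R_m$ is a complete intersection. By the unmixedness theorem \cite[\S18.2]{Eisenbud}, it has no embedded primes and all components of $Z_m$ have dimension $m(n-1)-1$. We use this in the following form:
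\begin{itemize}
\item[(U)] If $w\neq0$ in $R_m$, there is a component $Z$ of $Z_m$ such that $w$ is nonzero in the local ring of $R_m$ along $Z$, and every element that annihilates $w$ vanishes on $Z$.
\end{itemize}
For a polynomial $a$, set $\Delta_m=a(\xi_1)+\dots+a(\xi_m)-a(\xi_1+\dots+\xi_m)$. We write $p_{12}=p(\xi_1+\xi_2)$, and similarly $p_{23}$ and $p_{31}$.

\begin{proposition}\label{prop-res}
Let $a$ be a polynomial that is not a multiple of $p$. In \textup{(b)} and \textup{(c)}, assume that it is homogeneous of degree $k\geq2$.
\begin{itemize}
\item[\textup{(a)}] Each of $\xi_1$, $\xi_2$, $\xi_1+\xi_2$ maps each component of $Z_2$ onto a dense subset of $N$. Hence $a(\xi_1)$, $a(\xi_2)$, $a(\xi_1+\xi_2)$ are not zero divisors in $R_2$.
\item[\textup{(b)}] $\Delta_3$ is not a zero divisor in $R_3$.
\item[\textup{(c)}] If $v\neq0$ and $\Delta_2v=0$ in $R_2$, there is a point of $Z_3$ where
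\[
p_{12}=0\quad\text{and}\quad p_{23}\,p_{31}\,v(\xi_1,\xi_2)\,v(\xi_1+\xi_2,\xi_3)\neq0 .
\]
\end{itemize}
\end{proposition}

\begin{proof}
(a) The fiber of $\xi_1:Z_2\to N$ over a point outside $N_0$ has dimension at most $n-2$. By (\ref{eq-vertex}), the part of $Z_2$ over $N_0$ has dimension at most $2n-4$. A component has dimension $2n-3$, so its image is dense. The maps $\xi_1$, $\xi_2$, $-\xi_1-\xi_2$ are permuted by linear automorphisms of $Z_2$. The last assertion follows from (U).

\smallskip
(b) We show that $Z_3$ is irreducible. This suffices by (U), because $\Delta_3(\xi,\xi,\xi)=(3-3^k)a(\xi)$.

Let $H\subset\mathbb{P}^{n-1}$ be the hypersurface $p=0$. The points of $Z_3$ where one of the three vectors is zero form a set of dimension $2n-3<3n-4$, which we discard. The rest projects to $H^3$. The fiber over $([\xi_1],[\xi_2],[\xi_3])$ is the zero set in $(\CC^*)^3$ of the ternary form $p(\lambda_1\xi_1+\lambda_2\xi_2+\lambda_3\xi_3)$.

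This form is identically zero only on a subset of codimension at least two in $H^3$. Indeed, the condition $\xi_1\in N_0$ has codimension at least two. If $\xi_1\notin N_0$, then $[\xi_2]$ and $[\xi_3]$ are both confined to a proper subvariety of $H$. Since $\dim H^3=3n-6$, a component of $Z_3$ that did not dominate $H^3$ would have dimension at most $3n-5$. So every component dominates $H^3$.

By Bertini's theorem, $p$ is irreducible on a generic three-dimensional subspace, and such a subspace is spanned by three vectors of $N$. So the above ternary form is irreducible for one triple, and therefore for generic triples. The generic fiber is thus an irreducible surface. It is contained in every component, so there is only one component.

\smallskip
(c) Let $Z$ be the component of $Z_2$ given by (U) for $v$. Then $\Delta_2$ vanishes on $Z$.

Suppose that $p$ vanishes on the span of $\xi_1,\xi_2$ at every point of $Z$. Then $GL_2\cdot Z$ is an irreducible subset of $Z_2$. Hence $Z$ is stable under $GL_2$ and, being closed, under all $2\times2$ matrices. By (a), it contains $(\xi,\xi)$ for generic $\xi\in N$. But $\Delta_2(\xi,\xi)=(2-2^k)a(\xi)\neq0$, a contradiction.

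So a generic point of $Z$ spans a plane that is not contained in $N$. Such a plane meets $N$ in finitely many lines, and the lines through $\xi_1,\xi_2,\xi_1+\xi_2$ determine $(\xi_1,\xi_2)$ up to a common factor. It follows that $Z$ dominates the Grassmannian of planes, which has dimension $2n-4$. On a generic plane, $p$ has simple factors. At a generic point of $Z$, therefore, $N\times N$ is smooth, and its tangent vector $(0,\xi_2)$ is not annihilated by $dg_2$. Thus $R_2$ is reduced along $Z$, and $v$ does not vanish identically on $Z$.

Let $Z^\circ$ be the dense open subset of $Z$ where $v\neq0$ and the span of $\xi_1,\xi_2$ is not contained in $N$. By (a), for generic $\zeta\in N$ the two sets
\[
\{y:(y,\zeta-y)\in Z^\circ\},\qquad\{y':(\zeta,y')\in Z^\circ\}
\]
are nonempty, of pure dimension $n-2$. Let $Y$ and $Y'$ be components of their respective closures. We claim that $Y+Y'\not\subset N$. The same argument applies with $\zeta-Y$ in place of $Y$. Then $(y,\zeta-y,y')$ is the required point, for generic $(y,y')\in Y\times Y'$.

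Suppose that $Y+Y'\subset N$, and let $y'$ be a smooth point of $Y'$. For each $\tau\in T_{y'}Y'$, the form $\tau\cdot\partial p$ vanishes on $Y+y'$, hence on the cone that this set generates. If that cone were dense in $N$, we would get $T_{y'}Y'\subset N_0$, contrary to (\ref{eq-vertex}). So it has dimension $n-2$, and $Y+y'$ is itself a cone. In other words, $Y$ is a cone with apex $-y'$. The apexes of $Y$ form an affine subspace contained in $Y$. This subspace contains $-Y'$, so $Y'$ is an affine subspace, by dimension. The linear span of $Y'$ is then contained in $N$. As $N$ is not a hyperplane, this span is $Y'$ itself. Hence $\zeta+\CC y'\subset N$ for all $y'\in Y'$, which contradicts the definition of $Z^\circ$.
\end{proof}

\subsection{Proof of Theorem~\ref{th-main}}\label{sec-proof}
We state four lemmas. In all of them $\E$ is irreducible, and $\nu$ is computed at the base point, in given coordinates.

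\begin{lemma}\label{lem-map}
A Lie-B\"acklund map of order $k$ from $\E$ to an irreducible equation $\E'$ is dominant, $\E'$ has order $r$, and $\nu=\nu'+k$, where $\nu'=\nu(\E')$. If $\nu\geq0$ and the singular set of $N$ has dimension at most $n-3$, then $k\leq\nu'$. The orders of such maps add under composition.
\end{lemma}

\begin{lemma}\label{lem-lin}
If $\nu=-\infty$, a contact transformation makes $\E$ linear near the base point.
\end{lemma}

\begin{lemma}\label{lem-sym}
If $\E$ has a symmetry of order $k\geq2$, then $\nu=-\infty$.
\end{lemma}

\begin{lemma}\label{lem-par}
If $\E$ has a linear parameterization, then $\nu=-\infty$.
\end{lemma}

We first deduce the theorem. By Lemma~\ref{lem-map} with $k=0$, $\nu$ is invariant under changes of coordinates and contact transformations. By analyticity, a minimal $W$ stays minimal, with the same order, at all nearby points. So $\nu$ is locally constant on $\E_\infty$, which is connected. A linear equation has $V=0$. Together with Lemma~\ref{lem-lin}, this shows that $\E$ is linearizable if and only if $\nu=-\infty$.

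Points (A) and (B) are now Lemmas \ref{lem-sym} and \ref{lem-par}. Point (C) follows from Lemma~\ref{lem-map}, since $k\leq\nu'$ gives $2k\leq\nu\leq2r$. Finally, an invertible map and its inverse both have order zero, and their functions $A$ are reciprocal. So (D) follows from Proposition~\ref{prop-order}.\qed

\medskip
It remains to prove the lemmas.

\begin{proof}[Proof of Lemma~\ref{lem-map}]
We pull back all objects from $\E'$, and express their symbols in the variables of $\E$. By (\ref{eq-A}) and (\ref{eq-div}), $L'A=CL$ for some operator $C$. Hence $p$ divides $p'a$, where $a$ is the symbol of $A$. At generic points $p$ does not divide $a$, so it divides $p'$, which is irreducible. Therefore $\E'$ has order $r$, one has $p'=\mu p$ with $\mu(z)\neq0$, and $C$ has symbol $\mu a$.

At generic points, multiplication by $a$ is injective modulo $p$. So the forms $D'^\sigma A\theta$, with $\sigma$ parametric for $\E'$, are linearly independent. They remain so together with the $dX^j$, and this proves that the map is dominant. In particular, nonzero germs on $\E'_\infty$ pull back to nonzero germs. The operator $A$ of a composite map is thus a product of two operators whose symbols are nonzero modulo $p$, so orders add.

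By (\ref{eq-A}), $\chi'_{12}=A\chi_{12}+B$ with $B\in\B^2$. Applying $L'$ and using (\ref{eq-chi}) gives
\[
W'(A\ph_1,A\ph_2)-CW=L'B .
\]
By dominance and Proposition~\ref{prop-res}(a), the two terms on the left are minimal, with orders $\nu'+2k$ and $\nu+k$. The right-hand side is zero, or has a symbol that is a multiple of $g_2$. So the two orders are equal, possibly both to $-\infty$, and $\nu=\nu'+k$. If $\nu\geq0$, we also obtain, at generic points,
\begin{equation}\label{eq-avv}
a(\xi_1)a(\xi_2)\,v'=\mu\,a(\xi_1+\xi_2)\,v\qquad\text{in }R_2 .
\end{equation}

Assume now the condition on the singular set. It is an open condition, so we may fix a generic point. In the variables $\xi=\xi_1$ and $\zeta=\xi_1+\xi_2$, one has $R_2=S/(g)$, where $S=\CC[\xi,\zeta]/(p(\xi),p(\zeta))$ is a bigraded domain and $g=p(\zeta-\xi)$. By the initial form of an element of $S$ we mean its part of lowest degree in $\zeta$. That of $g$ is $g^0=\pm\,\zeta\cdot\partial p(\xi)$.

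The hypersurface $g^0=0$ of $N\times N$ has fibers of dimension $n-2$ over the smooth points $\xi$. Its part over the singular points has dimension at most $2n-4$. As in Proposition~\ref{prop-res}(a), it follows that $a(\xi)$ is not a zero divisor modulo $g^0$.

Subtracting multiples of $g$, represent $v'$ by a homogeneous element of $S$ whose initial form $v^0$ is not a multiple of $g^0$. Let $j\leq\nu'$ be the degree of $v^0$ in $\zeta$. If $j<k$, the difference of the two sides of (\ref{eq-avv}) has initial form $\pm a(\xi)^2v^0$. This difference is a multiple of $g$, so $a(\xi)^2v^0$ is a multiple of $g^0$, a contradiction. Hence $k\leq j\leq\nu'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-lin}]
Here $V=L\Gamma$. Since $V$ is symmetric in $\ph_1,\ph_2$ and $L$ is injective on $\B^2$, $\Gamma$ is symmetric.

\emph{Step 1: $\Gamma$ has order at most one in $\ph_1$.}
Write $\Gamma=\sum D^\sigma\ph_1\,\gamma_\sigma$, with $\gamma_\sigma$ linear in $\ph_2$, and suppose $\Gamma\neq0$. Let $s$ be the largest $|\sigma|$ that occurs, and let $\ell$ be the largest order of the $\gamma_\sigma$ with $|\sigma|=s$. Let $\gamma\neq0$ be the symbol of the terms of $\Gamma$ of orders $(s,\ell)$.

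The expression $LD^\sigma\ph_1=[L,D^\sigma]\ph_1$ has order at most $|\sigma|+r-1$. By Leibniz' rule, the terms of $L\Gamma$ of order $s+r-1$ in $\ph_1$ and $\ell+1$ in $\ph_2$ therefore have symbol $\bigl(\xi_2\cdot\partial p(\xi_1)\bigr)\gamma$. This is not zero in $S_2$, because $r\geq2$. But $V$ has order at most $r$ in $\ph_1$, so $s\leq1$.

We can thus write $\Gamma=\beta^i(\ph_2)D_i\ph_1+\alpha(\ph_2)\ph_1$, with contact forms $\beta^i$ and $\alpha$. The symmetry of $\Gamma$ reads
\begin{equation}\label{eq-tors}
\beta^i\wedge\theta_i+\alpha\wedge\theta=0 .
\end{equation}

\emph{Step 2: the curvature vanishes.}
Consider $G=\beta^iD_i+\alpha$ as an operator whose coefficients are forms. The relation $V=L\Gamma$ says that $d_VL+LG$ annihilates $\ph_1$. By division, $d_VL+LG=G'L$ for some operator $G'$ whose coefficients are contact forms. Apply $d_V$, and substitute $d_VL=G'L-LG$ in the result. This gives
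\[
L\,(d_VG-G^2)=(d_VG'-G'^2)\,L .
\]
So $L$ annihilates $(d_VG-G^2)\ph_1$, which is an element of $\B^3$. By Proposition~\ref{prop-min}, this element is zero. Now $G^2=(\beta^j\wedge D_j\beta^i)D_i+\beta^j\wedge D_j\alpha$, and $\ph_1,D_1\ph_1,\dots,D_n\ph_1$ are independent. Hence
\begin{equation}\label{eq-curv}
d_V\beta^i=\beta^j\wedge D_j\beta^i,\qquad d_V\alpha=\beta^j\wedge D_j\alpha .
\end{equation}

\emph{Step 3: integration.}
Set $\omega^i=dx^i+\beta^i$. From (\ref{eq-d}), (\ref{eq-tors}) and (\ref{eq-curv}),
\[
d\omega^i=\omega^j\wedge D_j\beta^i,\qquad d\alpha=\omega^j\wedge D_j\alpha,\qquad d\theta=\omega^j\wedge\theta_j+\alpha\wedge\theta .
\]
All these forms are defined on some finite prolongation of $\E$. By the Frobenius theorem, there are $X^1,\dots,X^n\in\OO$ whose differentials span the same module as the $\omega^i$. Necessarily $dX^j=(D_iX^j)\,\omega^i$, so $\det(D_iX^j)(z)\neq0$.

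On the fibers of $X$, the form $\alpha$ is closed. So there is $\lambda\in\OO$ with $\lambda(z)\neq0$ and $d\lambda\equiv-\lambda\alpha$ modulo the $\omega^i$. Then $\lambda\theta$ is closed on these fibers, and $\lambda\theta=dU-P_j\,dX^j$ for some $U,P_j\in\OO$. The pair $(X,U)$ has order zero, with $A=\lambda$. By Proposition~\ref{prop-order}, it is a contact transformation. Let $\E'$ be the image of $\E$ near the base point; it is an equation of order $r$.

The derivative with respect to $t_2$ at fixed $x'$ is $\partial_{t_2}-\beta^i(\ph_2)D_i$, and it sends $\lambda$ to $-\lambda\,\alpha(\ph_2)$. Applying it to $\ph_1'=\lambda\ph_1$ gives $\ph'_{12}=\lambda(\ph_{12}-\Gamma)=\lambda\chi_{12}$. By (\ref{eq-div}), $L'\circ\lambda=CL$ for some $C$. Therefore $V'=L'\ph'_{12}=CL\chi_{12}=0$. By (\ref{eq-var}), the right-hand side $f'$ of $\E'$ is an affine function of the parametric derivatives, so $\E'$ is linear.
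\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-sym}]
Let $Q$ be the symmetry and suppose $\nu\geq0$. Write $\partial_{t_1}Q=A\ph_1$, where $A$ contains parametric derivatives only. This operator has order $k$, and its symbol $a$ is not a multiple of $p$ at generic points.

Since $LQ=0$, there is a derivation $\partial_Q$ of the expressions in $u,\ph_1,\ph_{12},\dots$ that annihilates $x$, sends $u$ to $Q$, and commutes with the $D_i$ and with the derivatives in $t$. It preserves $\B^m$, where it raises the order by at most $k$ and multiplies symbols by $a(\xi_1)+\dots+a(\xi_m)$.

Applying $\partial_Q$ to $L\ph_1=0$ and using (\ref{eq-div}) gives $[\partial_Q,L]+LA=CL$ for some $C$. The operator $[\partial_Q,L]$ has order at most $r$, so $C$ has symbol $a$. Thus $\partial_Q-C$ multiplies symbols by $\Delta_m$, and
\begin{equation}\label{eq-inter}
(\partial_Q-C)\,L=L\,(\partial_Q-A).
\end{equation}

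\emph{Step 1: second variations.}
One has $\partial_Q\ph_{12}=A\ph_{12}+Q''$, where $Q''\in\B^2$ is the Hessian of $Q$ in the parametric derivatives. Hence
\[
(\partial_Q-A)\chi_{12}=B,\qquad\text{where } B=Q''-(\partial_Q-A)\Gamma\in\B^2 .
\]
By (\ref{eq-inter}) and (\ref{eq-chi}), $(\partial_Q-C)W=LB$. So $\ord B\leq\nu+k-r$, and the symbol $b$ of $B$ in this degree satisfies
\begin{equation}\label{eq-three}
\Delta_2\,v=g_2\,b\qquad\text{in }S_2 .
\end{equation}

\emph{Step 2: third variations.}
Below, $\cyc$ is the sum over the cyclic permutations of $1,2,3$. Let $\mathcal{T}$ be the free $\OO$-module spanned by $\B^3$, the products $D^\sigma\chi_{12}\,D^\tau\ph_3$ with $\sigma,\tau$ parametric, and their cyclic permutations. It is stable under the $D_i$ and $\partial_Q$.

For $\Theta\in\B^2$, written in parametric derivatives, substitution defines $\Theta(\chi_{12},\ph_3)\in\mathcal{T}$. Modulo $\B^3$, this substitution commutes with the $D_i$ and $\partial_Q$, because $L\chi_{12}$ and $(\partial_Q-A)\chi_{12}$ belong to $\B^2$. By the chain rule, modulo $\B^3$,
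\[
L\ph_{123}\equiv\cyc V(\chi_{12},\ph_3),\qquad(\partial_Q-A)\ph_{123}\equiv\cyc Q''(\chi_{12},\ph_3).
\]
Therefore $\psi=\ph_{123}-\cyc\Gamma(\chi_{12},\ph_3)$ satisfies
\[
L\psi=\cyc W(\chi_{12},\ph_3)+W_3,\qquad(\partial_Q-A)\psi=\cyc B(\chi_{12},\ph_3)+B_3,
\]
with $W_3,B_3\in\B^3$. Adding an element of $\B^3$ to $\psi$, we may assume that $W_3$ is minimal. Applying (\ref{eq-inter}) to $\psi$ gives
\begin{equation}\label{eq-E}
E:=(\partial_Q-C)\cyc W(\chi_{12},\ph_3)-L\cyc B(\chi_{12},\ph_3)\;=\;LB_3-(\partial_Q-C)W_3 .
\end{equation}
In particular $E\in\B^3$.

\emph{Step 3: symbols.}
Extend orders and symbols from $\B^3$ to $\mathcal{T}$ as follows. The basis element $D^\sigma\chi_{12}\,D^\tau\ph_3$ is given the order $|\sigma|+|\tau|+\nu-r$, and its symbol is the rational function on $N^3$
\[
(\xi_1+\xi_2)^\sigma\,\xi_3^\tau\,\frac{v(\xi_1,\xi_2)}{p_{12}} .
\]
The same is done for its cyclic permutations. To compute $D_i$ and $\partial_Q$ in this basis, one uses, besides the relations for first variations, the relations $L\chi_{12}=W$ and $\partial_Q\chi_{12}=A\chi_{12}+B$. Both sides of the first have order $\nu$ and symbol $v$. The right-hand side of the second has order at most $\nu-r+k$, and by (\ref{eq-three}) its symbol is $\bigl(a(\xi_1)+a(\xi_2)\bigr)v/p_{12}$. So $D_i$ and $\partial_Q$ act on orders and symbols in $\mathcal{T}$ by the same rules as in $\B^3$.

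It follows that $\ord E\leq d=2\nu-r+k$, and that the symbol of $E$ in degree $d$ is
\[
\cyc\frac{v(\xi_1,\xi_2)}{p_{12}}\Bigl(\Delta_3\,v(\xi_1+\xi_2,\xi_3)-g_3\,b(\xi_1+\xi_2,\xi_3)\Bigr).
\]
Here $v$ and $b$ stand for their representatives in parametric monomials. By Proposition~\ref{prop-res}(b), $(\partial_Q-C)W_3$ is minimal, of order $\ord W_3+k$. By (\ref{eq-E}) it is congruent to $-E$ modulo $L\B^3$. Hence $\ord W_3\leq d-k$, and then $\ord B_3\leq d-r$. Let $w_3$ be the symbol of $W_3$ in degree $d-k$; it may be zero.

Fix a generic point, where $a$ is not a multiple of $p$ and $v\neq0$ in $R_2$. Take the symbols of degree $d$ in (\ref{eq-E}), multiply by $p_{12}p_{23}p_{31}$, reduce modulo $g_3$ and cancel $\Delta_3$. We obtain
\[
p_{12}\,p_{23}\,p_{31}\,w_3+\cyc p_{23}\,p_{31}\,v(\xi_1,\xi_2)\,v(\xi_1+\xi_2,\xi_3)=0\qquad\text{on }Z_3 .
\]
By (\ref{eq-three}), Proposition~\ref{prop-res}(c) applies. At the point it provides, exactly one of these four terms is nonzero. This is a contradiction.
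\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-par}]
Suppose $\nu\geq0$. Let $K$ be the fraction field of the ring of analytic germs in $s$, $y$ and finitely many parametric derivatives of $w$. By dominance, $\OO\subset K$. An identity with coefficients in $K$ can be evaluated at generic points. So, over $K$, the ring $S_2$ is a domain, $v$ is not a multiple of $g_2$, and the last assertion of Proposition~\ref{prop-res}(a) holds.

Let $\DD$ be the ring of operators with coefficients in $K$. The total derivatives in $s$ and those in $x$ generate the same filtered ring. Let $\M$ be the space of $K$-linear expressions in the first variations of $(w,y)$ and their derivatives. It is a finitely generated $\DD$-module, and it contains the first variation $\ph$ of $u$. By dominance, the parametric derivatives of $\ph$ are independent over $K$, so $\DD\ph\simeq\DD/\DD L$. Tensor products below are over $K$.

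\emph{Step 1: other equations for $\chi_{12}$.}
Since the system for $w$ is linear, we may restrict ourselves to families in which $w$ is affine in $(t_1,t_2)$. This puts no constraint on the first variations. As in (\ref{eq-A}), $\chi_{12}$ and all its derivatives then lie in the $K$-span of $\M\otimes\M$ and of the $q$ components of $\partial_{t_1}\partial_{t_2}y$. So the left ideal
\[
I=\{T\in\DD:\ T\chi_{12}\in\M\otimes\M\}
\]
has finite codimension. It contains $L$, by (\ref{eq-chi}). Its ideal of symbols $\gr I\subset K[\xi]$ also has finite codimension, and therefore contains a form $c$ that is not a multiple of $p$.

\emph{Step 2: a filtration on $\M$.}
Call an element of a graded $K[\xi]$-module \emph{negligible} if some polynomial outside $(p)$ annihilates it. These elements form a submodule, which is graded because it is stable under dilations. We consider exhaustive increasing filtrations $(\M_j)_{j\in\mathbb{Z}}$ of $\M$ by $K$-subspaces, with $D_i\M_j\subset\M_{j+1}$. Given one, define another by
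\[
\M_j'=\{e\in\M_{j+1}:\ \text{the class of $e$ in $\M_{j+1}/\M_j$ is negligible}\}\supset\M_j .
\]
The kernel of the natural map from the old graded module to the new one is the negligible submodule. Start from the filtration defined by a finite set of generators, iterate this construction, and take the union in each degree. The graded module $M$ of the resulting filtration is the direct limit of the successive graded modules. It has no nonzero negligible element, and a class that is not negligible at the start has a nonzero image in $M$.

The initial filtration induces on $\DD\ph$ a good filtration, that is, one that is bounded below and has a finitely generated graded module. The support of this graded module is the same for all good filtrations \cite[Appendix D]{HTT}, so it is $\{p=0\}$. Hence some element of $\DD\ph$ has a class that is not negligible, and keeps a finite order in the final filtration. So $\ph$ itself has finite order. From now on we use the final filtration, shifted so that $\ph$ has order $0$.

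The class of $\ph$ in $M$ is annihilated by $p$ and is not negligible. It thus generates a copy of $K[\xi]/(p)$. The product filtration of $\M\otimes\M$ has graded module $M\otimes M$, which contains $S_2$. For this filtration, $W$ still has order $\nu$ and symbol $v$.

\emph{Step 3: localization.}
Let $\Lambda$ be the localization of $K[\xi]$ at the prime ideal $(p)$. It is a discrete valuation ring; let $\kappa$ be its residue field. The module $M$ embeds in its localization $\widetilde M$, where the class of $\ph$ generates a copy of $\kappa$.

For any $\Lambda$-modules $M_1$ and $M_2$, multiplication by $g_2$ is injective on $M_1\otimes M_2$. Indeed, by direct limits and extensions it suffices to check this when each factor is $\Lambda$ or $\kappa$. In these cases the tensor product is a domain, in which $g_2\neq0$. Applying this to $(\widetilde M/\kappa)\otimes\widetilde M$ and $\widetilde M\otimes(\widetilde M/\kappa)$, we get, for $e\in\widetilde M\otimes\widetilde M$,
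\begin{equation}\label{eq-pure}
g_2\,e\in\kappa\otimes\kappa\quad\Longrightarrow\quad e\in\kappa\otimes\kappa .
\end{equation}

\emph{Step 4: conclusion.}
Let $\delta$ be the supremum of $\ord(T\chi_{12})-\ord T$ over all nonzero $T\in I$. It is at least $\nu-r$. It is finite, because it is attained on any finite subset of $I$ whose symbols generate $\gr I$. Send the symbol of $T$ to the class of $T\chi_{12}$ in degree $\ord T+\delta$. This defines a nonzero map $h:\gr I\to M\otimes M$, which is $K[\xi]$-linear when $\xi$ acts on $M\otimes M$ as $\xi_1+\xi_2$. In particular,
\[
g_2\,h(c')=h(pc')=c'(\xi_1+\xi_2)\,h(p)\qquad\text{for all }c'\in\gr I .
\]
Since $h\neq0$ and $g_2$ acts injectively, $h(p)\neq0$. As $L\chi_{12}=W$, this means that $\delta=\nu-r$ and $h(p)=v$.

Now take $c'=c$. By (\ref{eq-pure}), $h(c)\in\kappa\otimes\kappa$. Clearing denominators, we find a polynomial $c_0\notin(p)$ such that $c_0(\xi_1)\,c_0(\xi_2)\,c(\xi_1+\xi_2)\,v$ is a multiple of $g_2$ in $S_2$. By Proposition~\ref{prop-res}(a), $v$ is then a multiple of $g_2$. This contradicts the minimality of $W$.
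\end{proof}

\end{document}
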